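# Evading Disjunctions of Linear Classifiers That Share Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many detectors flag an instance whenever one of several linear classifiers does. Stevens and Lowd showed that, with binary features, such a disjunction is exponentially hard to evade in general, but can be evaded within a factor 2 of minimum cost when its components use disjoint features. We ask how widely each feature must be shared before evasion becomes hard. When features have consistent signs, we prove that no constant amount of sharing is enough. If every feature is used by at most $d$ components, then for fixed $d$ and $\varepsilon$, polynomially many membership queries find a negative instance within a factor $1+\varepsilon$ of minimum Hamming cost. The number of components and the weights are unrestricted, and the attacker knows neither the signs nor which component uses which feature. Conversely, if $d$ is unbounded, no constant factor is achievable with polynomially many queries. The positive result holds even though local search fails at $d=2$ and the approximation problem is NP-hard at $d=3$.

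**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Adversarial machine learning; evasion; membership queries

## 1. INTRODUCTION

A spam or fraud filter is often assembled from many specialized detectors, any one of which can block a message. Its parameters are secret, so an attacker must submit trial messages to find a cheap disguise. The designer would like to know which architectures make this secrecy worth something.

Adversarial classifier reverse engineering (ACRE), introduced by Lowd and Meek [8], measures the value of secrecy by counting queries. Lowd and Meek evade a linear classifier on binary features within a factor 2 of optimal. Nelson et al. [11] treat convex-inducing classifiers, but need continuous features. Stevens and Lowd [13] show that disjunctions of linear classifiers on binary features can require exponentially many queries, and that the factor 2 is recovered when no two components share a feature. To our knowledge, this remains the best published guarantee for such ensembles.

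In this paper, we treat disjointness as the case $d=1$ of a hierarchy in which each feature may be used by $d$ components. For example, a word might feed one global filter, one language filter, and one of thousands of topic filters. Already at $d=2$ the components can interact along an arbitrary graph, and a rejection does not reveal which of them was responsible. At what level does evasion become hard?

For sign-consistent disjunctions, we show that every fixed level is ACRE $(1+\varepsilon)$-learnable. This improves the factor 2 at $d=1$ and extends the improved bound to all $d$. Stevens and Lowd also asked whether a few sign-consistent components can make a disjunction hard. A special case of our theorem shows that constantly many cannot.

Several related problems have been studied. With known weights, ours is a column-sparse covering integer program, for which polynomial-time algorithms achieve a ratio logarithmic in $d$ [3, 4]. Messana et al. [9] give heuristics and a query lower bound for unknown knapsack constraints, with a separate oracle for each constraint. Domingo et al. [5] learn read-$d$ monotone CNF formulas from membership queries, but their bound depends on the size of the DNF, which can be exponential.

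We first give three short constructions that mark the limits of any positive result. We then present the attack and its analysis, which is our main contribution. The results are theoretical, and the attack is efficient in queries but not in running time.

## 2. ACRE LEARNING

There are $n\ge2$ binary features. We identify an instance with the set $X\subseteq[n]$ of features in which it differs from the attacker's ideal instance, so its cost is $|X|$. We also identify sets with their indicator vectors. We write $X+a$ for $X\cup\{a\}$, $w(X)$ for $\sum_{a\in X}w(a)$, and $|x|$ for the $L_1$ norm of a vector.

A classifier *accepts* $X$ if it labels $X$ negative (innocent), and otherwise *rejects* it. The minimal adversarial cost (MAC) is the least size of an accepted set. A *$k$-IMAC* is an accepted set of size at most $k\cdot\mathrm{MAC}$. A class is *ACRE $k$-learnable* if an attacker who is given one accepted set $X^-$ can always find a $k$-IMAC with polynomially many membership queries. As in [13], only queries are counted.

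After flipping coordinates, negating weights and slightly shifting the threshold, a linear classifier $j$ accepts exactly when
$$w_j(X)\ge T_j .$$
We then say that $X$ *passes* $j$, and we use the same word for fractional vectors. The *support* of $j$ is $S_j=\{a:w_j(a)\ne0\}$. A *disjunction* of linear classifiers rejects when any component does, so it accepts the sets that pass every component.

## 3. EVADING OVERLAPPING COMPONENTS

We study the following two restrictions.

**Definition.** A disjunction is *read-$d$* if every feature lies in the supports of at most $d$ components.

**Definition.** A disjunction is *sign-consistent* if no feature has a positive weight in one component and a negative weight in another.

Let $\mathcal C_d$ be the class of sign-consistent read-$d$ disjunctions. The disjoint disjunctions of [13] form $\mathcal C_1$. We do not consider conjunctions, since two sign-consistent components already make them hard [13, Theorem 2].

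### 3.1 Hardness Results for Overlapping Components

The degree of any polynomial query bound must grow with $d$.

**Theorem 1.** *For $k\ge1$ and $n>kd$, finding a $k$-IMAC for $\mathcal C_d$ requires at least $(n/kd)^d-1$ queries in the worst case.*

*Proof.* Let $s=\lfloor kd\rfloor+1$ and $X^-=[n]$. For a hidden set $Z=\{z_1,\dots,z_d\}$, let component $j$ require $|X|+s\,[z_j\in X]\ge s$. A set is accepted exactly when it has at least $s$ elements or contains $Z$. A $k$-IMAC therefore contains $Z$ and has fewer than $s$ elements.

Answer each query by accepting exactly when $|X|\ge s$. A query eliminates at most $\binom{s-1}{d}$ choices of $Z$, and the output is correct for at most that many. The claim follows from $\binom nd/\binom{s-1}d\ge(n/kd)^d$. □

Sign consistency cannot be dropped, even for one feature.

**Theorem 2.** *Disjunctions of two linear classifiers that share a single feature are not ACRE $k$-learnable for any constant $k$.*

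*Proof.* Split the features into $\{e\}$, $F$ and $G$, with $|G|=2s$, $|F|>k(s+1)$ and $s=\Theta(n/k)$. Hide a set $Z\subset G$ of size $s$, and use the components
$$|X\cap F|+|F|\,[e\in X]\ge|F|,\qquad |X\cap Z|-|X\cap(G\setminus Z)|-2s\,[e\in X]\ge-s.$$
A set without $e$ is accepted exactly when it contains $F$. A set with $e$ is accepted exactly when $X\cap G=Z$. Take $X^-=F$. Every $k$-IMAC reveals $Z$, and each rejection eliminates at most one of its $\binom{2s}{s}$ possible values. □

The attacks in [8, 13] are local searches that exchange two changes for one. Larger exchanges do not suffice once features are shared.

**Theorem 3.** *For all $k$ and $r$, some member of $\mathcal C_2$ has an accepted set $Y$ with $|Y|>k\cdot\mathrm{MAC}$ and no cheaper accepted set within Hamming distance $r$.*

*Proof.* Take an $h$-regular graph with $h>2k$ and girth greater than $r$. The features are its vertices and edges. Each vertex $v$ has a component with threshold $h$, weight $h$ on $v$, and weight 1 on each incident edge.

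The set of all vertices is accepted. So is the set $Y$ of all edges, which is $h/2$ times larger. An accepted set can omit an edge only if it contains both endpoints. Any set of at most $r$ vertices spans a forest, so adding it saves no more edges than it costs. □

## 4. BOUNDED SHARING

We now prove the main result.

**Theorem 4.** *For every $d\ge1$ and $0<\varepsilon\le1$, the class $\mathcal C_d$ is ACRE $(1+\varepsilon)$-learnable. A deterministic attack uses at most $n^{2^{O(d)}/\varepsilon^5}$ queries.*

Applying Theorem 1 with $\min(d(n),\lfloor\sqrt n\rfloor)$ in place of $d$ gives a dichotomy.

**Corollary.** *If $d(n)$ is bounded, then $\mathcal C_{d(n)}$ is ACRE $k$-learnable for every constant $k>1$. If $d(n)$ is unbounded, it is ACRE $k$-learnable for no constant $k$.*

We cannot take $\varepsilon=0$, even for one component (compare [9, Theorem 1]). Give weight $r+1$ to a hidden set of size $r=\lfloor n/2\rfloor$ and weight $r$ to the other features, with threshold $r(r+1)$. The hidden set is then the only accepted set of size at most $r$, and all larger sets are accepted.

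### 4.1 The Attack

Algorithm 1 follows the halving strategy familiar from exact learning [6, 7]. It keeps the consistent classifiers under which the current solution is not yet good enough, and queries an instance on which they disagree. The difficulty arises when no instance splits them substantially, since each might still hide its own cheap solution, as in Theorem 2. The next theorem rules this out.

**Theorem 5.** *There is $\kappa\le 2^{O(d)}/\varepsilon^5$ such that the following holds for $\eta=n^{-\kappa}<1/2$. Let $\sigma$ be uniform on a finite nonempty subset of $\mathcal C_d$ whose members all accept $X^-$ and have MAC at most $m$. Suppose that a Boolean function $g$ satisfies $\Pr[\sigma(X)\ne g(X)]\le\eta$ for every $X$. Then $g$ accepts a set of size at most $(1+\varepsilon)m$.*

**Algorithm 1** FindSharedIMAC$(X^-,d,\varepsilon)$

```
Y ← X⁻
𝒱 ← one representative of each function in C_d that accepts X⁻
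loop
    remove from 𝒱 every σ with (1+ε)·MAC(σ) ≥ |Y|
    if 𝒱 is empty then return Y
    if some set gets each label from more than an η fraction of 𝒱 then
        X ← such a set
    else
        X ← a smallest set accepted by the majority of 𝒱
    query X, and remove from 𝒱 every σ that disagrees with the answer
    if X is accepted and |X| < |Y| then Y ← X
```

*Proof of Theorem 4, given Theorem 5.* The target leaves $\mathcal V$ only when $Y$ is a $(1+\varepsilon)$-IMAC, so the output is correct.

In the "else" branch, apply Theorem 5 with $g$ the majority vote and $m$ the largest MAC in $\mathcal V$. It gives $|X|\le(1+\varepsilon)m<|Y|$. Thus every query either decreases $|Y|$ or removes at least an $\eta$ fraction of $\mathcal V$.

A read-$d$ disjunction has at most $dn$ nonconstant components, and there are $2^{O(n^2)}$ threshold functions [10]. So initially $\ln|\mathcal V|=O(dn^3)$, and there are $O(dn^3/\eta)$ queries. □

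The rest of this section proves Theorem 5. We take the cheap solution of a typical $\sigma$ and add features until $g$ accepts it. Section 4.2 deals with features whose signs are unknown. Section 4.3 divides the work into pieces, each governed by a bounded number of components. Sections 4.4 and 4.5 show that each piece needs few additions, and Section 4.6 combines the pieces.

We use the parameters
$$\gamma=\frac{\varepsilon}{2^{d+3}},\quad D=d^2,\quad \beta=\frac{\gamma^2}{8D},\quad t_0=\frac{4(D+2)}{\gamma^2},\quad L=\Big\lceil\frac{6(D+1)(2dD+2)}{\gamma^2}\Big\rceil .$$
Below, *polynomial* means at most $n^{2^{O(d)}/\varepsilon^5}$, with constants independent of $\kappa$. An event is *negligible* if its probability is at most $\eta$ times a polynomial. We choose $\kappa$ last, so that the negligible events that occur in the proof have total probability less than 1.

A family of sets is *fixed* if it does not depend on $\sigma$. By a union bound, the event that $\sigma$ disagrees with $g$ somewhere on a fixed polynomial family is negligible.

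### 4.2 Unknown Signs

Call a feature *helpful* if adding it to some set changes $g$ from reject to accept. Call it *harmful* if the reverse change occurs, and *idle* if $g$ does not depend on it. Fix one witnessing pair of sets for each helpful feature and for each harmful feature.

Call $\sigma$ *regular* if it agrees with $g$ on these witnesses. Irregularity is negligible. In a regular $\sigma$, each helpful feature has a positive weight somewhere and each harmful feature has a negative weight somewhere. By sign consistency, no feature is both, and helpful features have nonnegative weights in every component.

Let $H$ be the set of helpful features. Then $g$ is monotone on subsets of $H$. It accepts $H$, because it accepts $X^-$.

An optimal solution of $\sigma$ may use idle features. We replace it by a subset of $H$ that needs only limited help from them.

**Lemma 1.** *Every regular $\sigma$ has a set $Z_\sigma\subseteq H$ with $|Z_\sigma|\le m$, and a set $I_\sigma$ of idle features with nonnegative weights in $\sigma$, with the following property. If $Z_\sigma\subseteq B\subseteq H$, $A\subseteq H$, and $B\cup A$ passes a component $j$ of $\sigma$, then $B\cup I$ passes $j$ for some $I\subseteq I_\sigma$ with $|I|\le2d|A|$.*

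*Proof.* Let $Z$ be a smallest set accepted by $\sigma$. Each of its features has a positive weight somewhere, so it has no negative weight and is not harmful. Put $I_\sigma=Z\setminus H$ and $h_j=|I_\sigma\cap S_j|$. Let $F_j$ consist of the $\lfloor h_j/d\rfloor$ features of $H\setminus Z$ that are heaviest under $w_j$, or all of them if there are fewer. Set
$$Z_\sigma=(Z\cap H)\cup\bigcup_jF_j.$$
Since $\sum_jh_j\le d|I_\sigma|$, we have $|Z_\sigma|\le|Z|\le m$.

For the property, we may assume that $A$ is nonempty and disjoint from $B$. Then $|F_j|=\lfloor h_j/d\rfloor$. Write $W=w_j(I_\sigma)$. If $h_j\le2d|A|$, take $I=I_\sigma\cap S_j$. If $w_j(F_j)\ge W$, take $I=\emptyset$. In both cases $w_j(B\cup I)\ge w_j(Z)\ge T_j$.

Otherwise $|F_j|\ge h_j/2d$, and every feature of $A$ has weight at most $W/|F_j|\le 2dW/h_j$. The $2d|A|$ heaviest features of $I_\sigma\cap S_j$ have total weight at least $2d|A|W/h_j\ge w_j(A)$. Take these as $I$. □

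**Lemma 2.** *If $g$ rejects a fixed set $X\subseteq H$, then the event that $\sigma$ is regular and $Z_\sigma\subseteq X$ is negligible.*

*Proof.* Enlarge $X$ to a maximal rejected subset of $H$, and fix $a\in H\setminus X$. Then $g$ accepts $X+a$.

Suppose that the event occurs and $\sigma$ accepts $X+a$. Every component that $X$ fails has $a$ in its support, so there are at most $d$ of them. By Lemma 1, $\sigma$ accepts $X\cup I$ for some set $I$ of at most $2d^2$ idle features. But $g$ rejects all such sets. In every case, then, $\sigma$ disagrees with $g$ on a fixed polynomial family. □

### 4.3 Unknown Supports

A *blocker* is a set $K\subseteq H$ such that $H\setminus K$ is a maximal subset of $H$ rejected by $g$. Blockers are nonempty, and $g$ accepts a subset of $H$ exactly when it meets every blocker.

**Definition.** A *probe* for $B\subseteq H$ is a set $P\subseteq H\setminus B$ of size at most $d$ with the following property. Whenever $B\subseteq X\subseteq H\setminus P$ and $g$ accepts $X+a$ for some $a\in H\setminus X$, it also accepts $X\cup P$.

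A probe is thus at least as effective as any single available feature. Although $g$ need not belong to $\mathcal C_d$, we can find probes using the supports of one well-chosen classifier $\tau$. The *profile* of a blocker $K$ is the set of components of $\tau$ whose supports contain $K$.

**Lemma 3.** *There is a regular $\tau$ such that:*

*(a) every blocker has a profile of size between 1 and $d$;*

*(b) if $g$ rejects $B\subseteq H$ and all blockers disjoint from $B$ have the same profile, then $B$ has a probe.*

*Proof.* Call $(K,X,a,P)$ a *comparison* if $K$ is a blocker, $X$ and $P$ are disjoint subsets of $H\setminus K$, $|P|\le d$, $a\in H$, and $g$ accepts $X+a$. Necessarily $a\in K$. We will choose $\tau$ so that every comparison has a component $j$ with
$$K\subseteq S_j\quad\text{and}\quad w_j(a)>w_j(P).\tag{1}$$

Consider the triples $(Q,a,P)$ with $|Q|\le d$ for which some comparison $(K,X,a,P)$ has $Q\subseteq K$. There are polynomially many. For each, fix one such comparison and list the sets $X+a$, $H\setminus K$, and $(H\setminus K)+b$ for $b\in Q$. Let $\tau$ be regular and agree with $g$ on all listed sets.

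For a given triple and its fixed comparison, $H\setminus K$ fails some component $j$ of $\tau$. Adding any $b\in Q$ makes it pass, so $Q\subseteq S_j$. Also $w_j(X\cup P)<T_j\le w_j(X+a)$, so $w_j(a)>w_j(P)$.

Now take an arbitrary comparison $(K,X,a,P)$. For each support that contains $a$ but not all of $K$, put into $Q$ one element of $K$ outside that support. Then $|Q|\le d$, so some $j$ has $Q\subseteq S_j$ and $w_j(a)>w_j(P)\ge0$. This support contains $a$ and $Q$, so by the choice of $Q$ it contains $K$. This proves (1).

For (a), apply (1) to $(K,H\setminus K,a,\emptyset)$ with any $a\in K$. The upper bound holds because $\tau$ is read-$d$.

For (b), form $P$ by taking a $w_j$-heaviest feature of $H\setminus B$ for each $j$ in the common profile. Suppose that $X$ and $a$ violate the definition of a probe. Then some blocker $K$ is disjoint from $X\cup P$, and $(K,X,a,P)$ is a comparison. The component $j$ in (1) belongs to the common profile, so $w_j(P)\ge w_j(a)$. This contradicts (1). □

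We fix this $\tau$ from now on.

### 4.4 Conditioning and Exchanging

We need two tools that do not involve $g$. The first adapts the entropy argument used in correlation rounding [2, 12]. Let $M=\lfloor1/\beta\rfloor$ and $\lambda=2\beta^2/\ln(M+1)$.

**Lemma 4.** *Let $B$ be a random $t$-element subset of $[n]$ on a finite probability space, with $t\ge1$. There is an event $\mathcal F$ of probability at least $n^{-1/\lambda}$ such that, for $p=\mathbb E[B\mid\mathcal F]$ and all $u_0,\dots,u_M\in[0,1]^n$,*
$$\mathbb E\big[\max_i\,u_i\cdot(p-B)\ \big|\ \mathcal F\big]\le\beta t .$$

*Proof.* Let $A$ be a uniformly random element of $B$. Among events of positive probability, choose $\mathcal F$ to minimize
$$\mathrm{Ent}(A\mid\mathcal F)+\lambda\ln(1/\Pr[\mathcal F]),$$
where Ent is entropy in nats. The whole space has value at most $\ln n$, which gives the probability bound.

Condition on $\mathcal F$, suppose that the inequality fails, and let $N$ be the first index attaining the maximum. We have $\mathbb E\,u_i(A)=u_i\cdot p/t$ and $\mathbb E[u_i(A)\mid N=i]=\mathbb E[u_i\cdot B\mid N=i]/t$. So the law of $A$ given $N$ is, on average, at total variation distance more than $\beta$ from the law of $A$. By the inequalities of Pinsker and Jensen, the mutual information of $A$ and $N$ exceeds $2\beta^2$.

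Splitting $\mathcal F$ according to $N$ therefore lowers the entropy term by more than $2\beta^2$ on average. It raises the other term by $\lambda\,\mathrm{Ent}(N)\le2\beta^2$ on average. Some part has a smaller value than $\mathcal F$, a contradiction. □

The second tool is the standard rounding of a vertex of a linear program.

**Lemma 5.** *Let a set $Y$ and a vector $x$ both pass a system of at most $D$ components with nonnegative weights. Let $x$ and a price vector $c$ have entries in $[0,1]$. Suppose that $c\cdot Y'\ge c\cdot Y$ for every set $Y'$ that passes the system, contains $\{a\in Y:x_a=1\}$, and lies within distance $L+D+1$ of $Y$. Then*
$$c\cdot Y\le c\cdot x+(D+1)\big(1+|x-Y|/L\big).$$

*Proof.* Minimize $c\cdot v$ over vectors $v$ in the unit cube that pass the system, equal 1 on $\{a\in Y:x_a=1\}$, and satisfy $|v-Y|\le L$. The last condition is a single linear inequality, because $Y$ is integral.

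The point $(1-\theta)Y+\theta x$ is feasible for $\theta=L/(L+|x-Y|)$. An optimal vertex has at most $D+1$ fractional coordinates, and rounding them up gives an admissible $Y'$. Hence
$$c\cdot Y\le c\cdot Y'\le(1-\theta)\,c\cdot Y+\theta\,c\cdot x+D+1,$$
which rearranges to the claim. □

### 4.5 Repairing One Piece

For $B\subseteq H$, a *repair* is a set $A\subseteq H\setminus B$ such that $g$ accepts $B\cup A$. Let $\mathrm{rep}(B)$ be the least size of a repair.

The next lemma is the central step. Its idea is that if the solutions of many classifiers needed large repairs, then one of them could be used to improve the repair of another. The improvement would be a small exchange, and on small exchanges a typical classifier agrees with $g$.

**Lemma 6.** *Fix $P\subseteq U\subseteq H$ and an integer $t\ge0$. Let $\mathcal E$ be an event consisting of regular classifiers. Suppose that each $\sigma\in\mathcal E$ has a set $B_\sigma$, for which $P$ is a probe, such that*
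$$Z_\sigma\cup(H\setminus U)\subseteq B_\sigma\subseteq H,\qquad |B_\sigma\cap U|=t,\qquad \mathrm{rep}(B_\sigma)>4\gamma t .$$
*Then $\mathcal E$ is negligible.*

*Proof.* Each $B_\sigma$ is rejected by $g$. If $t<t_0$, there are only polynomially many possible sets $B_\sigma$, and we apply Lemma 2 to each. If $g$ rejects $H\setminus P$, we apply Lemma 2 to that set. So assume that $t\ge t_0$, that $g$ accepts $H\setminus P$, and that $\mathcal E$ is nonempty.

For the rest of this proof, the features of $H\setminus U$ are included in every instance and omitted from the notation. Each $B_\sigma$ is then a $t$-element subset of $V=U\setminus P$, and $g$ accepts $V$.

Apply Lemma 4 to $B_\sigma$ on the space $\mathcal E$, obtaining $\mathcal F\subseteq\mathcal E$. It suffices to show that $\mathcal F$ is negligible. Let $B$ have the law of $B_\sigma$ given $\mathcal F$, and put $p=\mathbb EB$ and $q=p/(1-\gamma)$. Then $|p|=t$ and $|q|\le(1+2\gamma)t$.

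*Step 1: choosing repairs jointly.* Consider all random pairs $(B,Y)$ in which $B$ has this law, $B\subseteq Y\subseteq V$, and $g$ accepts $Y$. The possible means $\mathbb EY$ form a nonempty polytope $\mathcal X$. Define
$$\rho=\min_{y\in\mathcal X}|(y-q)^+|=\min_{y\in\mathcal X}\ \max_{c\in[0,1]^V}c\cdot(y-q).$$
By the minimax theorem there is a saddle point $(\bar y,c)$. Fix a random pair $(B,Y)$ with $\mathbb EY=\bar y$, and let $r=(\bar y-q)^+$. Then
$$|r|=\rho,\qquad c\cdot\bar y=c\cdot q+\rho,\qquad |\bar y|\le(1+2\gamma)t+\rho.\tag{2}$$
Since $\bar y$ minimizes $c\cdot y$ over $\mathcal X$, the set $Y$ is almost surely a $c$-cheapest set between $B$ and $V$ that $g$ accepts.

We will show that $\rho\le2\gamma t$ unless $\mathcal F$ is negligible. That bound would give $\mathbb E|Y\setminus B|\le4\gamma t$, contradicting the hypothesis on $\mathrm{rep}(B_\sigma)$.

*Step 2: mixing in an independent solution.* Draw $\sigma$ from $\mathcal F$ independently of $(B,Y)$. Let $J$ be the set of its components whose supports meet $P$, so that $|J|\le D$. Define, coordinatewise,
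$$x=\min\{1,\ p+(1-\gamma)r+\gamma B_\sigma\}.$$
Using $\bar y\le q+r$ and $(1+\gamma)p\le q$, we obtain
$$x\ge p,\qquad x\ge(1-\gamma)\bar y+\gamma B_\sigma,\qquad \mathbb Ex\le q+(1-\gamma)r.\tag{3}$$

*Step 3: making the mixture contain $B$.* Let $u_a=(1-x_a)/(1-p_a)\in[0,1]$, with $u_a=0$ when $p_a=1$. Define
$$x^B_a=x_a+u_a(B_a-p_a).$$
This equals 1 for $a\in B$ and $1-u_a$ for $a\notin B$. For fixed $\sigma$, the mean of $x^B$ over $B$ is $x$.

For $j\in J$, order $V$ by decreasing $w_j$. Let $\Delta_j\ge0$ be the maximum, over prefixes $W$ of this order, of
$$(x-x^B)(W)=\sum_{a\in W}u_a(p_a-B_a).$$
For $0\le i\le M$, let $W_i$ be the shortest prefix with $p(W_i)\ge i\beta t$. Every prefix extends some $W_i$ by $p$-mass at most $\beta t$. Thus $\Delta_j$ exceeds the maximum over the $W_i$ by at most $\beta t$. The vector $u$ and these prefixes depend on $\sigma$ but not on $B$. Lemma 4, applied to the restrictions of $u$ to the $W_i$, therefore gives $\mathbb E[\Delta_j\mid\sigma]\le2\beta t$.

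Add mass $\Delta_j$ to $x^B$ by raising its coordinates to 1 in this order, stopping early if all reach 1. Each prefix is now full or has gained $\Delta_j$, so each prefix sum is at least that of $x$. By summation by parts, the resulting vector has $w_j$-weight at least $w_j\cdot x$.

Let $x'$ be the coordinatewise maximum of $x^B$ and these $|J|$ vectors. Then $B\le x'\le1$, and $w_j\cdot x'\ge w_j\cdot x$ for all $j\in J$. The expected added mass is at most $2D\beta t=\gamma^2t/4$. By (3),
$$\mathbb E[c\cdot x']\le c\cdot q+(1-\gamma)\rho+\gamma^2t/4,\qquad \mathbb E|x'|\le3t+\rho.\tag{4}$$

*Step 4: a polynomial family of tests.* Consider each set $X$ rejected by $g$ that satisfies $B\subseteq X\subseteq V$ and lies within distance $L+D+1$ of $Y$. Fix a maximal rejected set $X^*$ with $X\subseteq X^*\subseteq V$. Since $X^*\ne V$ and $P$ is a probe for $B$, $g$ accepts $X^*\cup P$. The test family consists of:

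- the set $Y$;
- at most $n+1$ fixed subsets of $V$ accepted by $g$ whose convex hull contains $\bar y$, which exist by Carathéodory's theorem;
- the sets $X^*\cup I'$ and $X^*\cup P\cup I'$, for each such $X$ and each set $I'$ of at most $L+D+1$ idle features.

This family is determined by $(B,Y)$, and its size is at most some polynomial $N_0$. Let $\mathcal G$ be the event that $\sigma$ agrees with $g$ on it. By independence, $\mathcal G$ fails with probability at most $N_0\eta/\Pr[\mathcal F]$. If this bound exceeds $1/n$, then $\mathcal F$ is negligible and we are done. So assume that $\mathcal G$ fails with probability at most $1/n$.

*Step 5: comparing $Y$ with $x'$.* Suppose that $\mathcal G$ holds. Then $Y$ and $\bar y$ pass every component of $\sigma$.

For $j\in J$, adding to $B_\sigma$ the $\lceil|\bar y|\rceil$ heaviest features of $V\setminus B_\sigma$ (or all of them) gives weight at least $w_j\cdot\bar y$, so the result passes $j$. Apply Lemma 1 to each $j\in J$ and take the union. This gives $I\subseteq I_\sigma$ with $|I|\le2dD(3t+\rho)$ such that $B_\sigma\cup I$ passes $J$. By (3), $x+I$ passes $J$, and hence so does $x'+I$.

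We apply Lemma 5 to $Y$ and $x'+I$ on the coordinates $V\cup I$, with $c=0$ on $I$. To check its hypothesis, let $Y'$ be an admissible set, and write $X=Y'\cap V$ and $I'=Y'\cap I$. Then $X\supseteq B$.

Suppose that $g$ rejects $X$. Then $\sigma$ rejects $X^*\cup I'$ and accepts $X^*\cup P\cup I'$. A component that the first set fails must meet $P$, so it belongs to $J$. This is impossible, since the first set contains $Y'$, which passes $J$. Thus $g$ accepts $X$, and Step 1 gives $c\cdot Y'=c\cdot X\ge c\cdot Y$.

Lemma 5 now shows that, on $\mathcal G$,
$$c\cdot Y\le c\cdot x'+(D+1)(1+s/L),\qquad\text{where } s=|Y|+|x'|+2dD(3t+\rho).$$

*Step 6: averaging.* The right-hand side is always nonnegative, and $c\cdot Y\le n$. So the failure of $\mathcal G$ adds at most 1 to the expectation. By (2) and (4), $\mathbb Es\le(2dD+2)(3t+\rho)$. Taking expectations and using the choice of $L$ gives
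$$c\cdot q+\rho\ \le\ c\cdot q+(1-\gamma)\rho+\frac{\gamma^2t}{4}+(D+2)+\frac{\gamma^2(3t+\rho)}{6}.$$
Since $t\ge t_0$, we have $D+2\le\gamma^2t/4$. Hence $\gamma\rho\le\gamma^2t+\gamma^2\rho/6$, and so $\rho\le2\gamma t$, as required. □

### 4.6 Combining the Repairs

*Proof of Theorem 5.* For a nonempty set $R$ of components of $\tau$, let $U_R=H\cap\bigcap_{j\in R}S_j$. We consider only those $R$ with $U_R\ne\emptyset$. There are at most $2^dn$ of them, and each has size at most $d$.

For regular $\sigma$, start with $Z^d=Z_\sigma$ and process $\ell=d,d-1,\dots,1$. For each $R$ of size $\ell$, let $A_R$ be a smallest repair of
$$B_R=Z^\ell\cup(H\setminus U_R).$$
Then put $Z^{\ell-1}=Z^\ell\cup\bigcup_{|R|=\ell}A_R$.

We claim that $Z^\ell$ meets every blocker whose profile has size greater than $\ell$. This is vacuous for $\ell=d$. A blocker with a profile $R$ of size $\ell$ lies in $U_R$ and meets $B_R\cup A_R$, so it meets $Z^{\ell-1}$. The claim follows by induction. By Lemma 3(a), $Z^0$ meets every blocker, so $g$ accepts $Z^0$.

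A blocker disjoint from $B_R$ lies in $U_R$, so its profile contains $R$. It is also disjoint from $Z^\ell$, so by the claim its profile is exactly $R$. By Lemma 3(b), $B_R$ has a probe whenever $g$ rejects it.

Consider the event that $\sigma$ is regular and $|A_R|>4\gamma|Z^\ell\cap U_R|$ for some $R$, where $\ell=|R|$. Split it according to $R$, the probe, and the value $t=|Z^\ell\cap U_R|$. There are polynomially many parts, and each is negligible by Lemma 6. For a suitable $\kappa\le2^{O(d)}/\varepsilon^5$, some regular $\sigma$ therefore avoids this event.

Each feature lies in at most $\binom d\ell$ of the sets $U_R$ with $|R|=\ell$. For this $\sigma$, it follows that
$$|Z^0|\le m\prod_{\ell=1}^d\Big(1+4\gamma\binom d\ell\Big)\le m\,e^{4\gamma2^d}=m\,e^{\varepsilon/2}\le(1+\varepsilon)m.\qquad\square$$

## 5. CONCLUSION

Sign-consistent read-$d$ disjunctions can be evaded near-optimally with polynomially many queries exactly when $d$ is bounded. Disjointness is only the first case of this, and the factor 2 of earlier attacks can be replaced by $1+\varepsilon$ throughout.

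Theorem 4 cannot be made to run in polynomial time unless P = NP. Vertex cover in cubic graphs is evasion of a member of $\mathcal C_3$, with one component per edge, and it is APX-hard [1]. Bounded sharing can therefore make evasion computationally difficult, but that difficulty is present even when the classifier is public. Keeping it secret costs a computationally unbounded attacker only polynomially many queries and a factor $1+\varepsilon$.

The polynomial is far too large for practical use, and two questions remain open. The first is the true dependence of its degree on $d$, which we place between $\Omega(d)$ and $2^{O(d)}$ for fixed $\varepsilon$. The second is whether a polynomial-time attack can achieve some constant factor for each fixed $d$. By Theorem 3, such an attack would have to go beyond bounded exchanges that reduce the cost.
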